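# Barrier smoothing halves the order of semismoothness for Moreau–Yosida regularized Lagrangian-dual functions

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the Moreau–Yosida regularization of the Lagrangian-dual function of a $C^2$ convex program whose inequality constraints are handled by a logarithmic barrier with parameter $\mu$. We assume that these constraints define a bounded set with a Slater point, and that the strong second-order sufficiency condition holds. We prove that the smoothed gradient is semismooth jointly in the dual variable and $\sqrt\mu$ if and only if the exact gradient is semismooth. For $C^{2+\alpha}$ data with $\alpha\le1$, order $\alpha$ of the exact gradient gives order $\alpha/2$ of the smoothed one. This worst-case loss is sharp, and for $\alpha=1$ it occurs with polynomial data. For each $\alpha\in(0,2]$ we construct a $C^{2+\alpha}$ program that satisfies Meng's hypotheses for piecewise smoothness and BD-regularity at its solution. Its regularized dual is locally quadratic, yet Newton's method with barrier derivatives has sequences of order exactly $1+\alpha/2$ under every sufficiently accurate continuous rule for $\mu$. We prove a matching upper bound under the same hypotheses.

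**Keywords** Lagrangian dual · Moreau–Yosida regularization · Logarithmic barrier · Semismoothness · Lower bounds

**Mathematics Subject Classification** 90C25 · 90C31 · 65K10 · 49J52

## 1 Introduction

Let $f,f_1,\dots,f_\theta$ be smooth convex functions on $\mathbb R^n$ and let $A\in\mathbb R^{m\times n}$. We are concerned with the program

$$\min\{f(x)\mid Ax=a,\ x\in\mathcal F\},\qquad \mathcal F:=\{x: f_i(x)\le0,\ i=1,\dots,\theta\}.\tag{1}$$

In multi-stage stochastic programming the equation $Ax=a$ couples the scenarios. Relaxing it leads to the minimization of the dual function $\varphi$, or equivalently of its Moreau–Yosida regularization $\eta$:

$$\varphi(w)=\max_{x\in\mathcal F}\{w^T(Ax-a)-f(x)\},\qquad \eta(v)=\min_w\{\varphi(w)+\tfrac12\|w-v\|_M^2\}.\tag{2}$$

Here $M$ is symmetric positive definite and $\|v\|_M^2=v^TMv$. The gradient $g=\nabla\eta$ is Lipschitz continuous. The generalized Newton method converges superlinearly near a zero at which $g$ is semismooth and BD-regular [5, 13].

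Meng [9] proved that $\eta$ is piecewise $C^2$, and hence that $g$ is semismooth. His main hypotheses are the Mangasarian–Fromovitz constraint qualification (MFCQ), strong second-order sufficiency, and a generalized affine independence preserving constraint qualification (GAIPCQ). The last is modelled on a condition of Mifflin, Qi and Sun [10], and it is weaker than the constant rank constraint qualification (CRCQ) used by Pang and Ralph [12]. Meng also gave a sufficient condition for BD-regularity. His pieces come from the implicit function theorem, so Lipschitz Hessians of the data suffice for quadratic convergence.

These results concern the exact function $\eta$. For computation, Meng points to the barrier approach of Zhao [17]. One adds $\mu\sum_i\ln(-f_i(x))$ to the maximand in (2), which produces functions $\varphi(\cdot,\mu)$ and $\eta(\cdot,\mu)$. The same computation supplies a Hessian, so it is natural to consider

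$$G(v,\varepsilon):=\nabla_v\eta(v,\varepsilon^2),\qquad N(v,\mu):=v-\nabla^2_{v}\eta(v,\mu)^{-1}\nabla_v\eta(v,\mu).\tag{3}$$

We ask how far the results of [9] extend from $g=G(\cdot,0)$ to $G$ and $N$. Letting $\mu\to0$ does not answer this. Under the hypotheses of [9] the barrier Hessians can stay away from $\partial g$ (Remark 2), so the Jacobian consistency property of [2] fails.

For the projection onto an orthant, the barrier gives the Chen–Harker–Kanzow–Smale function, whose strong semismoothness is used in [14]. Chua and Hien [3] proved superlinear convergence for barrier-based smoothing over sets definable in an o-minimal structure. Hien and Chua [7] obtained quadratic convergence for several special sets when the projector is differentiable at the solution. Wright and Orban [16] analysed the barrier trajectory of a fixed program under MFCQ. Chen, Ma and Sun [1] showed that exact projections onto slices of the semidefinite cone can have arbitrarily low order of semismoothness. In our examples the exact mapping is as regular as Newton's method requires, and the barrier causes the whole loss. We know of no earlier sharp comparison between the two orders.

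Under the standing assumptions of Sect. 3 (boundedness, a Slater point, $C^2$ data and strong second-order sufficiency), we obtain the following.

* $G$ is semismooth if and only if $g$ is. For $C^{2+\alpha}$ data with $\alpha\le 1$, order $\alpha$ for $g$ gives order $\alpha/2$ for $G$ (Proposition 3). No definability or rank condition is needed.
* Under GAIPCQ and BD-regularity, with $C^{2+\alpha}$ data, $0<\alpha\le2$, and sufficiently small $\mu$, the step $N$ converges with order $1+\alpha/2$ (Proposition 7). Under CRCQ the order is $1+\alpha$ for $\alpha\le1$.
* The order $1+\alpha/2$ cannot be improved under Meng's hypotheses, however fast a continuous rule drives $\mu$ to zero (Proposition 8). Thus quadratic convergence is guaranteed for data with Lipschitz *third* derivatives, and in no lower Hölder class.
* There is a polynomial program for which $g$ has a Lipschitz Jacobian near the solution and $G$ has order exactly $1/2$ (Proposition 9).

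Section 2 fixes terminology. Sections 3 and 4 contain the upper bounds, Sect. 5 contains the examples, and Sect. 6 summarizes.

## 2 Preliminaries

We write $\partial\Phi$ for the Clarke generalized Jacobian of a locally Lipschitz mapping $\Phi$.

**Definition 1** Given a point $\bar p$, put

$$E_\Phi(\delta):=\sup\left\{\frac{\|\Phi(p)-\Phi(\bar p)-W(p-\bar p)\|}{\|p-\bar p\|}:\ 0<\|p-\bar p\|\le\delta,\ W\in\partial\Phi(p)\right\}.$$

The mapping $\Phi$ is *semismooth* at $\bar p$ if it is directionally differentiable there and $E_\Phi(\delta)\to0$ as $\delta\downarrow0$. It is semismooth *of order* $\alpha$ if moreover $E_\Phi(\delta)=O(\delta^\alpha)$. Order one is called *strong* semismoothness.

This is equivalent to the definition in [13]. For a vector $h$, the set $\partial\Phi(p)h$ does not change if the points of a null set are discarded when limits of Jacobians are formed [4, Proposition 2.6.4].

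The mapping $g$ is *BD-regular* at $\bar v$ if every limit of Jacobians of $g$ at points tending to $\bar v$ is nonsingular. As $\eta$ is convex, all elements of $\partial g(\bar v)$ are then positive definite.

**Definition 2** Let $\bar x\in\mathcal F$ and $I:=\{i:f_i(\bar x)=0\}$. *GAIPCQ* holds at $\bar x$ if, whenever $K\subseteq I$ and $\{\nabla f_i(\bar x)\}_{i\in K}$ is linearly dependent, $\{\nabla f_i(x)\}_{i\in K}$ is linearly dependent at every $x$ near $\bar x$ with $f_i(x)=0$ for all $i\in K$. *CRCQ* holds if each family $\{\nabla f_i(x)\}_{i\in K}$, $K\subseteq I$, has constant rank near $\bar x$.

The first condition restates [9, Definition 3]. The additional hypothesis for BD-regularity in [9, Proposition 13] is

$$\mathcal R(A^T)\cap\operatorname{span}\{\nabla f_i(\bar x):i\in I\}=\{0\}.\tag{4}$$

We write $C^{2+\alpha}$ for the local Hölder class $C^{2,\alpha}$ if $0<\alpha\le1$, and for $C^{3,\alpha-1}$ if $1<\alpha\le2$.

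We use two classical results. By Hoffman's bound [8], the distance from a point to the solution set of a fixed consistent system of linear equations and inequalities is at most a constant times its residual. By the Poincaré–Miranda theorem [11], a continuous mapping from a box in $\mathbb R^l$ to $\mathbb R^l$ has a zero if, for each $i$, its $i$th component has opposite signs on the two faces normal to the $i$th axis.

We also need a variant of Glaeser's inequality for nonnegative functions [6].

**Lemma 1** *Let $\kappa\in C^2[-R,R]$ and $|\kappa''|\le B$. If $\kappa'$ vanishes at every zero of $\kappa$, then*

$$|\kappa'(0)|\le2\max\{|\kappa(0)|/R,\ \sqrt{B|\kappa(0)|}\}.$$

*Proof* Suppose that $P:=|\kappa'(0)|$ is larger, and put $\tau=2|\kappa(0)|/P$. Then $\tau<R$ and $B\tau<P/2$. Hence $|\kappa'|>P/2$ on $[-\tau,\tau]$, and $\kappa$ has a zero in this interval, a contradiction. □

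## 3 Semismoothness of $G$

Put $\hat f(x):=f(x)+\frac12\|Ax-a\|_{M^{-1}}^2$ and $s_i(x):=-f_i(x)$, and consider

$$\max_{x\in\mathcal F}\Big\{v^T(Ax-a)-\hat f(x)+\varepsilon^2\sum_i\ln s_i(x)\Big\}.\tag{$P_{v,\varepsilon}$}$$

The sum is omitted when $\varepsilon=0$. Fix $\bar v$ and a solution $\bar x$ of $(P_{\bar v,0})$, with active set $I$ and set of Lagrange multipliers $\Lambda$. Let

$$V(x,\lambda):=\nabla^2\hat f(x)+\sum_i\lambda_i\nabla^2f_i(x).$$

The following assumptions are in force in Sects. 3 and 4.

**Assumption 1** $\mathcal F$ is bounded, and some point $x^\circ$ satisfies $f_i(x^\circ)<0$ for all $i$.

**Assumption 2** The functions $f,f_1,\dots,f_\theta$ are convex and $C^2$.

**Assumption 3** If $\lambda\in\Lambda$, $d\ne0$, and $\nabla f_i(\bar x)^Td=0$ whenever $\lambda_i>0$, then $d^TV(\bar x,\lambda)d>0$.

For convex constraints the existence of $x^\circ$ is equivalent to MFCQ. Assumption 3 is the strong second-order sufficiency condition of [9].

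**Proposition 1** *If $x$ solves $(P_{v,\varepsilon})$, then $G(v,\varepsilon)=Ax-a$, and the optimal value is $\eta(v,\varepsilon^2)$.*

*Proof* Let $r=Ax-a$ and $w=v-M^{-1}r$. By concavity, $x$ remains optimal when $\frac12\|Ax-a\|^2_{M^{-1}}$ is replaced by its linearization at $x$. Thus $x$ attains $\varphi(w,\varepsilon^2)$, and $r=M(v-w)$ is a subgradient of $\varphi(\cdot,\varepsilon^2)$ at $w$. So $w$ attains the minimum defining $\eta(v,\varepsilon^2)$, and the gradient there is $M(v-w)=r$. Substitution gives the value. □

### 3.1 Basic estimates

We translate coordinates so that $\bar x=0$. For a solution $x$ of $(P_{v,\varepsilon})$ with $\varepsilon\ne0$, write

$$s_i=s_i(x),\quad\lambda_i=\varepsilon^2/s_i,\quad b_i=\nabla f_i(x),\quad\bar b_i=\nabla f_i(0),\quad V=V(x,\lambda),$$

$$H=V+\sum_i\frac{\lambda_i}{s_i}b_ib_i^T,\quad \Delta=A^T(v-\bar v),\quad\bar u=A^T\bar v-\nabla\hat f(0),\quad\delta=\|(v-\bar v,\varepsilon)\|.$$

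The optimality condition reads

$$\nabla\hat f(x)+\sum_i\lambda_ib_i=A^Tv,\tag{5}$$

and $\Lambda$ consists of the vectors $\bar\lambda\ge0$ supported in $I$ with $\sum_i\bar\lambda_i\bar b_i=\bar u$.

All estimates are for small $\delta$. The constants in $O(\cdot)$ and $\lesssim$, and those named $C$, do not depend on $(v,\varepsilon)$. Let $\omega(\cdot)$ be a concave modulus of continuity for the Hessians of the data near $0$, chosen so that $\omega(t)\ge t$. We abbreviate $\omega(\delta)$ to $\omega$.

**Lemma 2** *For small $\delta$ and $\varepsilon\ne0$, the solution $x=x(v,\varepsilon)$ is unique and is a $C^1$ function, and $\lambda$ is bounded. There is $c>0$ such that the eigenvalues of*

$$V+\sum_{i\in I}\lambda_i\bar b_i\bar b_i^T,\qquad V+\sum_{i\in I}\lambda_ib_ib_i^T,\qquad H\tag{6}$$

*are at least $c$. Moreover, $x(\cdot,\cdot)$ extends to a Lipschitz mapping near $(\bar v,0)$, and $x(v,0)$ solves $(P_{v,0})$.*

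*Proof* Suppose that $d$ solves $(P_{\bar v,0})$, and take $\bar\lambda\in\Lambda$. On the segment $[0,d]$ the Lagrangian is constant, and $f_i$ vanishes if $\bar\lambda_i>0$. Assumption 3 forces $d=0$.

By (5) and weak duality, $x$ is $\theta\varepsilon^2$-optimal for $(P_{v,0})$. Compactness of $\mathcal F$ gives $x\to0$ as $\delta\to0$. By convexity,

$$\sum_i\lambda_is_i(x^\circ)\le\theta\varepsilon^2-(A^Tv-\nabla\hat f(x))^T(x^\circ-x).$$

So $\lambda$ is bounded, and its cluster points as $\delta\to0$ lie in $\Lambda$. Every cluster point of the first two matrices in (6) is therefore positive definite by Assumption 3. The matrix $H$ dominates the second, since $s_i\le1$ for $i\in I$. This gives $c$.

The Hessian of the objective of $(P_{v,\varepsilon})$ at $x$ is $-H$. Hence $x$ is unique, and the implicit function theorem yields

$$\nabla_vx=H^{-1}A^T,\qquad\partial_\varepsilon x=-2\sum_i\frac{\varepsilon}{s_i}H^{-1}b_i.$$

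Since $H\succeq(\varepsilon/s_i)^2b_ib_i^T$, we have $b_i^TH^{-1}b_i\le s_i^2/\varepsilon^2$, and so

$$\|H^{-1}b_i\|\lesssim s_i/|\varepsilon|.\tag{7}$$

Both derivatives are thus bounded. As $x$ is even in $\varepsilon$, it has a Lipschitz extension. The limit $x(v,0)$ is optimal because $x$ is $\theta\varepsilon^2$-optimal. □

From now on $\varepsilon>0$. Lemma 2 gives $\|x\|\lesssim\delta$ and $\varepsilon^2\lesssim s_i$. For $i\notin I$ we have $s_i\gtrsim1$ and $\lambda_i\lesssim\varepsilon^2$. For every $i$,

$$|\bar b_i^Tx|\lesssim s_i+\delta^2.\tag{8}$$

Let $J\subseteq I$ be the union of the supports of the elements of $\Lambda$, and let $T:=\{d:\bar b_i^Td=0,\ i\in J\}$.

**Lemma 3** *There is $\bar\lambda\in\Lambda$, depending on $(v,\varepsilon)$, such that $\nu:=\lambda-\bar\lambda$ satisfies*

$$|\nu_i|\lesssim\min\{\lambda_i,\delta\}\quad\text{for all }i,\qquad\Delta=Vx+\sum_i\nu_i\bar b_i+O(\delta\omega).\tag{9}$$

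*In addition, $\nu_i=\lambda_i\lesssim\delta$ for $i\notin J$, and $s_i+|\bar b_i^Tx|\lesssim\delta^2$ for $i\in J$.*

*Proof* Let $S=\{i:\lambda_i>\delta\}\subseteq I$. By (5), $\bar u=\sum_{i\in S}\lambda_i\bar b_i+O(\delta)$. The cones generated by subfamilies of $\{\bar b_i\}$ are closed and finite in number. For small $\delta$, therefore, $\bar u$ lies in the cone belonging to $S$. Hoffman's bound gives $\bar\lambda\in\Lambda$, supported in $S$, with $|\lambda_i-\bar\lambda_i|\lesssim\delta$ on $S$. This proves the assertions about $\nu$.

The formula for $\Delta$ follows by inserting $b_i=\bar b_i+\nabla^2f_i(x)x+O(\delta\omega)$, and the corresponding expansion of $\nabla\hat f$, into (5).

Finally, take a fixed $\lambda^*\in\Lambda$ with support $J$. Since $s_i=-\bar b_i^Tx+O(\delta^2)$ for $i\in I$,

$$\sum_{i\in J}\lambda_i^*s_i=-\bar u^Tx+O(\delta^2)=\sum_{i\in S}\lambda_is_i+O(\delta^2)=O(\delta^2).$$

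Together with (8), this proves the last assertion. □

The quantity to be estimated is

$$e:=\nabla_vx\,(v-\bar v)+\varepsilon\,\partial_\varepsilon x-x=H^{-1}\Big(\Delta-2\sum_i\lambda_ib_i\Big)-x.$$

By Proposition 1, the quotient in the definition of $E_G$ equals $\|Ae\|/\delta$ at $(v,\varepsilon)$.

Let $w$ be any vector with $\|w\|\lesssim\delta$, and put $r_i(w):=s_i\nu_i/\lambda_i-2s_i-b_i^Tw$. Replacing $\bar b_i$ by $b_i$ in (9) costs $O(\delta^2)$, and the indices outside $I$ contribute $O(\varepsilon^2)$. Hence

$$H(e+x-w)=V(x-w)+\sum_{i\in I}\frac{\lambda_i}{s_i}r_i(w)\,b_i+O(\delta\omega).\tag{10}$$

By (7),

$$\|e\|\lesssim\|x-w\|+\delta\omega+\sum_{i\in I}\frac{\lambda_i}{\varepsilon}|r_i(w)|.\tag{11}$$

Since $|\nu_i|\lesssim\lambda_i$ and $\lambda_i/\varepsilon=\varepsilon/s_i$, it follows that

$$\|e\|\lesssim\|x-w\|+\delta\omega+\varepsilon+\varepsilon\sum_{i\in I}\frac{|b_i^Tw|}{s_i}.\tag{12}$$

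Each bound on $e$ below comes from a choice of $w$.

**Proposition 2** *We have $\|e\|\lesssim\delta^2\omega/\varepsilon$, and $G$ is directionally differentiable at $(\bar v,0)$.*

*Proof* Let $x''$ be the orthogonal projection of $x$ onto $T^\perp$. Lemma 3 gives $\|x''\|\lesssim\delta^2$. Take $w=x+x''$.

For $i\in J$ we have $2f_i(x)=(b_i+\bar b_i)^Tx+O(\delta^2\omega)$ and $b_i^Tx''=\bar b_i^Tx+O(\delta^3)$. Thus $2s_i+b_i^Tw=O(\delta^2\omega)$, while $s_i\nu_i=O(\delta^3)$. For $i\in I\setminus J$ we have $r_i(w)=-s_i-b_i^Tw=O(\delta^2)$ and $\lambda_i\lesssim\delta$. In both cases $\lambda_i|r_i(w)|\lesssim\delta^2\omega$. Since $\varepsilon\le\delta$, (11) gives the bound.

Because $G$ is Lipschitz and even in $\varepsilon$, it suffices to prove directional differentiability in directions $(h,1)$. Write

$$x(\bar v+th,t)=ty_t+t^2z_t,\qquad y_t\in T,\quad z_t\in T^\perp.$$

By Lemma 3, $(y_t,z_t)$ stays bounded as $t\downarrow0$. Define

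$$\sigma_i(y,z)=-\bar b_i^Tz-\tfrac12y^T\nabla^2f_i(0)y\quad(i\in J),\qquad\sigma_i(y,z)=-\bar b_i^Ty\quad(i\in I\setminus J).$$

Evaluate the objective of $(P_{\bar v+th,t})$ at $ty+t^2z$ and divide by $t^2$. Up to a term depending only on $t$, the result converges to the concave function

$$\Omega(y,z)=h^TAy+\bar u^Tz-\tfrac12y^T\nabla^2\hat f(0)y+\sum_{i\in I}\ln\sigma_i(y,z).$$

The convergence is locally uniform on the subset of $T\times T^\perp$ where all $\sigma_i>0$. Every cluster point of $(y_t,z_t)$ lies in this subset, because $s_i/t^2=1/\lambda_i\gtrsim1$ on $J$ and $s_i/t=t/\lambda_i\gtrsim1$ on $I\setminus J$. So every cluster point maximizes $\Omega$.

At a maximizer, stationarity in $z$ says that the numbers $1/\sigma_i$, $i\in J$, form a multiplier $\lambda^*\in\Lambda$ with support $J$. The second derivative of $\Omega$ in a direction $(y',z')$ is at most $-y'^TV(0,\lambda^*)y'$. This is negative for $0\ne y'\in T$. Hence all maximizers have the same $y$-component, and $y_t$ converges. □

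### 3.2 Passing from $g$ to $G$

The bound in Proposition 2 deteriorates when $\varepsilon$ is much smaller than $\delta$. In that range we build $w$ from two solutions of the exact problem.

**Proposition 3** *With base points $(\bar v,0)$ and $\bar v$,*

$$E_G(\delta)\lesssim\sqrt{\omega(\delta)+E_g(3\delta)}.$$

*Consequently, $G$ is semismooth at $(\bar v,0)$ if and only if $g$ is semismooth at $\bar v$. If the data are $C^{2+\alpha}$ with $\alpha\le1$, and $g$ is semismooth of order $\alpha$, then $G$ is semismooth of order $\alpha/2$.*

*Proof* Put $\rho=\omega+E_g(2\delta)$, which is bounded because $g$ is Lipschitz. We show that

$$\|e\|\lesssim\delta\sqrt\rho.\tag{13}$$

This suffices, since the hyperplane $\varepsilon=0$ is a null set, $G$ is directionally differentiable, and restriction to a subspace preserves semismoothness.

Let $t=\varepsilon/(\delta\sqrt\rho)$, and let $t_0\le\frac12$ be a small constant, to be fixed in Step 2. If $t\ge t_0$, then (13) follows from Proposition 2. Suppose that $t<t_0$. Since $\delta\le\omega\le\rho\lesssim1$,

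$$t^2\delta^3\le t^2\delta^2\omega\le\varepsilon^2\le\delta^2\rho,\qquad t\delta^2\le t\delta\omega\lesssim\varepsilon\lesssim t\delta.\tag{14}$$

For $0\le r\le\frac32$ put $v_r=\bar v+r(v-\bar v)$ and $y_r=x(v_r,0)$. Keeping $x$ and $\lambda$ fixed, define

$$L(y,r)=v_r^TAy-\hat f(y)+\hat f(0)+\sum_i\lambda_is_i(y),\qquad\ell(r)=L(rx,r),$$

$$\psi(r)=\eta(v_r)-\eta(\bar v)-r\,g(\bar v)^T(v-\bar v),\qquad\gamma(r)=\frac{\ell(r)-\psi(r)}{r^2}.$$

By Proposition 1, $\psi(r)=L(y_r,r)-S_r$, where $S_r:=\sum_i\lambda_is_i(y_r)\ge0$.

*Step 1: $\gamma(1+t)+\gamma(1-t)\le C\varepsilon^2$.* We have $\ell(0)=O(\varepsilon^2)$ and $\ell''(r)=\ell''(0)+O(\delta^2\omega)$. By (8) and (9),

$$\ell'(0)=-\sum_i\nu_i\bar b_i^Tx=O(\varepsilon^2+\delta^3).$$

So $\ell(r)-\frac12\ell''(0)r^2$ and its first two derivatives are $O(\delta^2\rho)$. Therefore $(\ell/r^2)''=O(\delta^2\rho)$ on $[\frac12,\frac32]$.

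For almost every $r$ there is $W\in\partial g(v_r)$ with $\psi''(r)=(v-\bar v)^TW(v-\bar v)$. The definition of $E_g$ then gives $r\psi''-\psi'=O(\delta^2\rho)$. Integration from $0$ gives $r\psi'-2\psi=O(\delta^2\rho)$. Hence

$$r^4(\psi/r^2)''=r(r\psi''-\psi')-3(r\psi'-2\psi)=O(\delta^2\rho).$$

Thus $\gamma'$ is Lipschitz on $[\frac12,\frac32]$ with constant $O(\delta^2\rho)$. Feasibility of $x$ gives $\gamma(1)\le\theta\varepsilon^2$. The claim follows because $t^2\delta^2\rho=\varepsilon^2$.

*Step 2: for $r=1\pm t$,*

$$\|y_r-rx\|\lesssim\varepsilon,\qquad s_i(y_r)\lesssim s_i\quad\text{for all }i.\tag{15}$$

Let $d=y_r-rx$, so that $\|d\|\lesssim\delta$. By (5), $\nabla_yL(x,1)=0$. Using (9) and (14), we find

$$\nabla_yL(rx,r)=(r-1)(\Delta-Vx)+O(t\delta\omega)=(r-1)\sum_i\nu_i\bar b_i+O(\varepsilon).$$

Taylor's formula at $rx$ gives

$$r^2\gamma(r)\ge S_r+\tfrac12d^TVd-t\sum_i|\nu_i|\,|\bar b_i^Td|-C\varepsilon\|d\|-C\omega\|d\|^2.\tag{16}$$

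Now $\bar b_i^Td=f_i(y_r)-f_i(rx)+O(\delta\|d\|)$ and $f_i(rx)=-s_i+(r-1)\bar b_i^Tx+O(t\delta^2)$. By (8),

$$|\bar b_i^Td|\lesssim s_i(y_r)+s_i+t\delta^2+\delta\|d\|.$$

We use this with (9) and (14), noting that $s_i(y_r)+s_i\lesssim\delta$ for $i\in I$. The result is

$$t\sum_i|\nu_i|\,|\bar b_i^Td|\lesssim tS_r+\varepsilon^2+\varepsilon\|d\|,\qquad\sum_{i\in I}\lambda_i(\bar b_i^Td)^2\lesssim\delta S_r+\varepsilon^2+\delta^2\|d\|^2.$$

By (6), $d^TVd\ge c\|d\|^2-\sum_{i\in I}\lambda_i(\bar b_i^Td)^2$. For sufficiently small $t_0$ and $\delta$, (16) therefore implies

$$r^2\gamma(r)\ge\tfrac12S_r+\tfrac c4\|d\|^2-C\varepsilon^2.$$

Divide by $r^2$, add the inequalities for $r=1\pm t$, and apply Step 1. This gives $S_r+\|d\|^2\lesssim\varepsilon^2$ for both values of $r$. Since $s_i(y_r)\le S_r/\lambda_i$, (15) follows.

*Step 3: choice of $w$.* Define $q$ and $u$ by $y_{1\pm t}=x+q\pm tu$. By (15),

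$$\|q\|\lesssim\varepsilon,\qquad\|u-x\|\lesssim\varepsilon/t\lesssim\delta.$$

Let $Q_i=\nabla^2f_i(x)$ and expand $f_i(y_{1\pm t})$ about $x$. The remainder is $O(t^2\delta^2\omega)=O(s_i)$, so (15) gives

$$b_i^T(q\pm tu)+\tfrac12(q\pm tu)^TQ_i(q\pm tu)=O(s_i).$$

Also $Q_iu=b_i-\bar b_i+O(\varepsilon/t)$. The difference and the sum of the two expansions yield, respectively,

$$b_i^T(u+q)-\bar b_i^Tq=O(s_i/t),\qquad\bar b_i^Tq=O(s_i+t\delta^2).\tag{17}$$

Let $K=\{i:s_i\le t^2\delta^2\}$, and let $p$ be the orthogonal projection of $q$ onto $\operatorname{span}\{\bar b_i:i\in K\}$. There are finitely many possible sets $K$, so (17) gives $\|p\|\lesssim t\delta^2$. For $i\in K$,

$$\bar b_i^Tq-b_i^Tp=(\bar b_i-b_i)^Tp=O(t\delta^3)=O(s_i/t).$$

For $i\notin K$, each of $\bar b_i^Tq$ and $b_i^Tp$ is $O(s_i+t\delta^2)=O(s_i/t)$.

Consequently $w=u+q-p$ satisfies $|b_i^Tw|\lesssim s_i/t$ for all $i$, and $\|w-x\|\lesssim\varepsilon/t$. By (12), $\|e\|\lesssim\varepsilon/t=\delta\sqrt\rho$. □

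### 3.3 Estimates under GAIPCQ and CRCQ

GAIPCQ supplies the hypothesis of Lemma 1. This gives a bound that continues to improve beyond Lipschitz Hessians.

**Proposition 4** *Suppose that GAIPCQ holds at $\bar x$ and that the data are $C^{2+\alpha}$, $0<\alpha\le2$. Then $\|e\|\lesssim\delta^{1+\alpha/2}+\varepsilon$. If $\alpha\le1$, then $G$ is semismooth of order $\alpha/2$ at $(\bar v,0)$.*

*Proof* Run through $I$ in order of increasing $s_i$. Put an index into a set $B$ if its vector $\bar b_i$ is independent of those already chosen. Only finitely many index sets can arise, so the constants below are uniform.

The vectors $b_i$, $i\in B$, are uniformly independent, and $b_i^Tx=f_i(x)+O(\delta^2)$. Hence there is $w=x+O(\delta^2)$ with $b_i^Tw=f_i(x)$ for all $i\in B$.

Let $j\in I\setminus B$, and let $K$ consist of the elements of $B$ that precede $j$. Then $s_i\le s_j$ for $i\in K$, and $\bar b_j\in\operatorname{span}\{\bar b_i:i\in K\}$. Let $\Pi$ be the orthogonal projector onto $\{\bar b_i:i\in K\}^\perp$. The variables

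$$y=\Pi x,\qquad z=(f_i(x))_{i\in K}$$

form $C^{2+\alpha}$ coordinates near $0$. Write $f_j=\tilde f(y,z)$ and $h(y)=\tilde f(y,0)$. By GAIPCQ for $K\cup\{j\}$, the gradient $\nabla h$ vanishes at every zero of $h$ near $0$.

Lemma 1, applied on segments of a fixed length through $y$, gives $\|\nabla h(y)\|\lesssim|h(y)|^{1/2}$. Next apply it to

$$\kappa(r)=(1+r)^{-2}h((1+r)y),\qquad|r|\le\tfrac12.$$

We have $h(0)=0$ and $\nabla h(0)=0$. The quadratic Taylor term of $h$ contributes a constant to $\kappa$. If $\alpha>1$, the cubic term contributes an affine function. Thus $|\kappa''|\lesssim\delta^{2+\alpha}$. Since $\kappa'(0)=\nabla h(y)^Ty-2h(y)$, we obtain

$$|\nabla h(y)^Ty|\lesssim|h(y)|+\delta^{1+\alpha/2}|h(y)|^{1/2}.$$

At the barrier solution, $\|z\|\lesssim s_j$, and hence $|h(y)|\lesssim s_j$. By the chain rule,

$$b_j^Tw=\nabla_y\tilde f^T\Pi w+\nabla_z\tilde f^Tz=\nabla h(y)^T\big(y+O(\delta^2)\big)+O(s_j)=O\big(s_j+\delta^{1+\alpha/2}\sqrt{s_j}\big).$$

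The ratio $\varepsilon/\sqrt{s_j}=\sqrt{\lambda_j}$ is bounded, and we may take $\omega\lesssim\delta^{\min\{\alpha,1\}}$. So (12) gives the first assertion.

For the second, use this bound when $\varepsilon\le\delta^{1+\alpha/2}$, and Proposition 2 otherwise. □

Under CRCQ nothing is lost. The proof adapts the sign argument behind weight-independent bounds for least squares problems [15].

**Proposition 5** *If CRCQ holds at $\bar x$, then $\|e\|\lesssim\delta\omega$.*

*Proof* By Lemma 3, $r_i:=r_i(x)=O(\delta^2)$ for all $i\in I$. By (10) with $w=x$, we have $e=e'+O(\delta\omega)$, where

$$V'e'+\sum_{i\in I}\frac{\lambda_i}{s_i}(b_i^Te'-r_i)b_i=0,\qquad V':=V+\sum_{i\notin I}\frac{\lambda_i}{s_i}b_ib_i^T.\tag{18}$$

Choose signs $\sigma_i=\pm1$ with $\sigma_i(b_i^Te'-r_i)\ge0$. Let $p$ be the projection of $e'$ onto the cone $\{d:\sigma_ib_i^Td\ge0,\ i\in I\}$. By Carathéodory's theorem, $p-e'=\sum_{i\in K}c_i\sigma_ib_i$, where $c_i\ge0$ and the vectors $b_i$, $i\in K$, are independent and orthogonal to $p$.

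By CRCQ the corresponding $\bar b_i$ are independent, so $\sum c_i\lesssim\|p-e'\|$. Also

$$\|p-e'\|^2=-\sum c_i\sigma_ib_i^Te'\le\sum c_i|r_i|.$$

Therefore $\|p-e'\|\lesssim\delta^2$.

Multiply (18) by $p^T$. Every term of the sum becomes nonnegative, and $s_i\le1$. Hence

$$p^TV'e'+\sum_{i\in I}\lambda_i(b_i^Te'-r_i)\,b_i^Tp\le0.$$

The matrix $V'\succeq V$ is bounded, so (6) gives $\|e'\|^2\lesssim\delta^2\|e'\|+\delta^4$. Thus $\|e'\|\lesssim\delta^2$. □

## 4 BD-regularity and Newton's method

BD-regularity also passes to the barrier Hessians, without any rank condition.

**Proposition 6** *If $g$ is BD-regular at $\bar v$, then the matrices $\nabla_vG(v,\varepsilon)=AH^{-1}A^T$ are uniformly positive definite for small $\delta$ and $\varepsilon>0$.*

*Proof* By upper semicontinuity of $\partial g$ and the mean value theorem, $g$ is strongly monotone near $\bar v$. Let $h\in\mathbb R^m$ be a unit vector and put $y_\pm=x(v\pm\varepsilon h,0)$. By Lemma 2, $\|y_\pm-x\|\lesssim\varepsilon$.

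Convexity gives $\lambda_ib_i^T(y_\pm-x)\le\lambda_is_i=\varepsilon^2$. Optimality of $y_\pm$ gives

$$\big(A^T(v\pm\varepsilon h)-\nabla\hat f(y_\pm)\big)^T(y_\pm-x)\ge0.$$

With (5), this implies $\sum_i\lambda_ib_i^T(y_\pm-x)\ge-C\varepsilon^2$. Each term of the sum is therefore $O(\varepsilon^2)$, that is, $|b_i^T(y_\pm-x)|\lesssim s_i$.

It follows that $w=(y_+-y_-)/\varepsilon$ satisfies $w^THw\lesssim1$. Strong monotonicity gives $h^TAw\gtrsim1$. By the Cauchy–Schwarz inequality,

$$h^TAH^{-1}A^Th\ge\frac{(h^TAw)^2}{w^THw}\gtrsim1.\qquad\square$$

**Proposition 7** *Suppose that $g(\bar v)=0$ and that $g$ is BD-regular at $\bar v$. For $v$ near $\bar v$ and small $\mu>0$, the step (3) is well defined, and $\|N(v,\mu)-\bar v\|$ is at most*

1. *$o(\|v-\bar v\|)+O(\sqrt\mu)$, if $g$ is semismooth at $\bar v$;*
2. *$O(\|v-\bar v\|^{1+\alpha/2}+\sqrt\mu)$, if GAIPCQ holds at $\bar x$ and the data are $C^{2+\alpha}$, $0<\alpha\le2$;*
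3. *$O(\|v-\bar v\|^{1+\alpha}+\sqrt\mu)$, if CRCQ holds at $\bar x$ and the data are $C^{2+\alpha}$, $0<\alpha\le1$.*

*Proof* With $\varepsilon=\sqrt\mu$ we have

$$\nabla_vG(v,\varepsilon)\,\big(N(v,\mu)-\bar v\big)=A(e-\varepsilon\,\partial_\varepsilon x)=Ae+O(\varepsilon).\tag{19}$$

Combine Proposition 6 with (13), Proposition 4 and Proposition 5, respectively. □

**Remark 1** A smoothing Newton step in the style of [14] also uses the derivative in $\varepsilon$:

$$v^+=v-(\nabla_vG)^{-1}(G-\varepsilon\,\partial_\varepsilon G).$$

At a BD-regular zero its error is $O(\|e\|)$. If the data are $C^{2+\alpha}$ with $\alpha\le1$, and $\varepsilon\ge\|v-\bar v\|$, Proposition 2 bounds this error by $O(\varepsilon^{1+\alpha})$, even without GAIPCQ. The lower bound in Sect. 5.1 concerns the other regime, in which $\mu$ is made small in order to imitate the exact method.

## 5 Lower bounds

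### 5.1 The order $1+\alpha/2$ is sharp

We first record some facts about the barrier of three parallel constraints. For $t_1,t_2\ge0$ and $t_0=0$, let

$$\Psi(t_1,t_2)=\min_{\sigma>0}\Big\{\sigma-\sum_{i=0}^2\ln(\sigma+t_i)\Big\}.$$

At the minimizer the numbers $l_i=1/(\sigma+t_i)$ sum to one, so $1\le\sigma\le3$. Put $Z=\sum_il_i^2\ge\frac13$. By implicit differentiation, $\Psi$ is smooth, $\partial\sigma/\partial t_i=-l_i^2/Z$, and $\partial_i\Psi=-l_i$. Hence, for $t_1,t_2>0$,

$$|\partial_i\Psi|\le1/t_i,\qquad|\partial_i\partial_j\Psi|\le3/(t_it_j).\tag{20}$$

For $\xi\in\mathbb R^2$ define

$$\Theta(\xi)=\Psi\big(\tfrac12\xi_1^2,\tfrac12\|\xi\|^2\big),\qquad U(\xi)=-\partial_2\Theta(\xi)=\xi_2\,l_2.$$

**Lemma 4** *There are a rectangle $R=[-r_0,r_0]\times[r_1,r_2]$ with $r_1>0$, and a constant $c_0\in(0,1]$, such that the inward normal component of $\nabla U$ is at least $2c_0$ on every side of $R$.*

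*Proof* The function $U(0,\cdot)$ has derivative $\frac13$ at $0$, is positive on $(0,\infty)$, and tends to $0$ at infinity. So there are $0<r_1<r_2$ with

$$\partial_2U(0,r_1)>0>\partial_2U(0,r_2).$$

These signs persist for $|\xi_1|\le r_0$ if $r_0>0$ is small. Moreover, $\partial_1U=-\xi_1\xi_2\,l_0^2l_2^2/Z$, which has the required signs at $\xi_1=\pm r_0$. Compactness gives $c_0$. □

**Proposition 8** *Let $0<\alpha\le2$. There are a program (1) with $n=4$, $m=2$, $\theta=7$ and $C^{2+\alpha}$ data, and constants $c_1,c_2>0$, such that the following hold with $M$ the identity and $\bar v=0$.*

1. *Assumptions 1–3 are satisfied, GAIPCQ and (4) hold at $\bar x$, and $\eta(v)=\|v\|^2/10$ near $0$.*
2. *Let $\mu_0,\mu_1,\dots$ be continuous functions on a common punctured neighborhood of $0$, with $0<\mu_k(v)\le c_1\|v\|^{2+\alpha}$. Arbitrarily near $0$ there is a point $v^0\neq0$ such that the sequence $v^{k+1}=N(v^k,\mu_k(v^k))$ tends to $0$ and*
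$$\|v^{k+1}\|\ge c_2\|v^k\|^{1+\alpha/2}\quad\text{for all }k.$$
3. *If $\alpha\le1$, then $G$ is not semismooth at $(0,0)$ of any order larger than $\alpha/2$.*

*Proof* Put $\beta=1+\alpha/2$.

*Step 1: the program.* Let $\chi\ge0$ be a $C^\infty$ function supported in $(-\frac12,\frac12)$, with $\chi(s)=s^2/2$ for $|s|\le\frac14$. For $\delta_0\in(0,1)$ define

$$\delta_{j+1}=\frac{c_0}{6}\,\delta_j^\beta,\qquad h(s)=\sum_{j\ge0}\delta_j^{2\beta}\,\chi(s/\delta_j-1).$$

The summands have disjoint supports, and $|h^{(l)}(s)|\lesssim|s|^{2+\alpha-l}$ for $s\ne0$ and $l\le4$. Thus $h\in C^{2+\alpha}$ and $h\ge0$. Fix $\delta_0$ so small that $|h''|\le1$.

Let $x=(y,z)\in\mathbb R^2\times\mathbb R^2$, $f(x)=z_1+z_2$, $Ax=y$ and $a=0$. For $(i,i')=(1,2)$ and $(2,1)$, impose the group of convex constraints

$$\|y\|^2-z_i\le0,\qquad\|y\|^2-\tfrac12y_i^2-z_i\le0,\qquad\|y\|^2-\tfrac12y_i^2-h(y_{i'})-z_i\le0.\tag{21}$$

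The seventh constraint is $\max\{z_1+z_2-1,0\}^5-1\le0$. It makes $\mathcal F$ bounded, and its barrier term vanishes near the origin. A Slater point is $y=0$, $z=(\frac12,\frac12)$.

In each group the first constraint implies the other two. So $\bar x=0$, and for small $v$,

$$\eta(v)=\max_y\{v^Ty-\tfrac52\|y\|^2\}=\|v\|^2/10.$$

At $0$, all gradients in group $i$ equal the negative unit vector in the direction $z_i$. This gives (4), and shows that the multipliers in each group sum to one. A vector $d$ as in Assumption 3 therefore has zero $z$-part. The assumption follows from $V\succeq A^TA$.

A dependent family of active gradients at $0$ contains two members of one group. The difference of the two corresponding functions has constant sign. Hence their gradients agree wherever both functions vanish. This proves GAIPCQ and part 1.

*Step 2: the Newton step.* Substitute $z_i=\|y\|^2+\mu\sigma_i$ in the barrier problem and maximize over $\sigma_1,\sigma_2$. For small $y$ and $\mu$ there remains, up to a constant, the objective $v^Ty-\frac52\|y\|^2-P(y)$, where

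$$P=P_1+P_2,\qquad P_i(y)=\mu\,\Psi\Big(\frac{y_i^2}{2\mu},\ \frac{y_i^2/2+h(y_{i'})}{\mu}\Big).$$

If $v=5y+\nabla P(y)$, then $G(v,\sqrt\mu)=y$ and $(\nabla_vG)^{-1}y=5y+\nabla^2P(y)y$. Therefore

$$N(v,\mu)=\nabla P(y)-\nabla^2P(y)\,y.\tag{22}$$

*Step 3: rescaling.* For even $j$ let

$$B_j=\{v:\ |v_1|\le\delta_j^\beta,\ |v_2-5\delta_j|\le\delta_j\}.$$

For odd $j$ define $B_j$ with the two coordinates exchanged. On $B_j$ we have $4\delta_j\le\|v\|\le7\delta_j$.

The program is symmetric under this exchange, so we consider a large even $j$ and now write $\delta$ for $\delta_j$. Let $\tau_0<1/(4r_2)$ be a small constant. For $\xi\in R$ and $0<\tau\le\tau_0$, set

$$\mu=\tau^2\delta^{2\beta},\qquad y=\big(\tau\delta^\beta\xi_1,\ \delta(1+\tau\xi_2)\big),\qquad v(\xi,\tau)=5y+\nabla P(y),$$

and let $D=\operatorname{diag}(\delta^\beta,\delta^{2\beta-1})$.

At and near such points, $y_1^2=\mu\xi_1^2$ and $h(y_2)=\mu\xi_2^2/2$. Thus $P_1(y)=\mu\Theta(\xi)$, and the chain rule gives

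$$\nabla P_1(y)=\tau D\nabla\Theta(\xi),\qquad\nabla^2P_1(y)\,y=D\nabla^2\Theta(\xi)\big((0,1)^T+\tau\xi\big).$$

In $P_2$, both arguments of $\Psi$ are at least $\delta^2/(2\mu)$. The functions $y_2^2/2$ and $y_2^2/2+h(y_1)$ have gradients $O(\delta)$ and bounded Hessians. By (20),

$$\|\nabla P_2(y)\|+\|\nabla^2P_2(y)\,y\|\lesssim\mu/\delta=\tau^2\delta^{2\beta-1}.$$

With (22) we obtain, uniformly in $j$ and $\xi$,

$$D^{-1}N\big(v(\xi,\tau),\mu\big)=\nabla U(\xi)+O(\tau),\qquad v(\xi,\tau)=\big(O(\tau\delta^\beta),\ 5\delta+O(\tau\delta)\big).\tag{23}$$

Fix $\tau_0$, independently of $j$, so that the first error term has norm less than $c_0$ and $v(\xi,\tau)\in B_j$. Then fix $0<c_1<\tau_0^2/7^4$.

*Step 4: each box covers the next.* We claim that, for every $k$, the image of $B_j$ under $v\mapsto N(v,\mu_k(v))$ contains $B_{j+1}$.

Let $v'\in B_{j+1}$. Since $\beta^2\ge2\beta-1$,

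$$|v_1'|\le6\delta_{j+1}=c_0\delta^\beta,\qquad|v_2'|\le\delta_{j+1}^\beta\le c_0\delta^{2\beta-1}.$$

So both components of $D^{-1}v'$ are at most $c_0$ in absolute value.

On $B_j$ we have $\mu_k<\tau_0^2\delta^{2\beta}$. Choose $\tau_1>0$ with $\tau_1^2\delta^{2\beta}<\min_{B_j}\mu_k$. On $R\times[\tau_1,\tau_0]$ consider the continuous mapping

$$(\xi,\tau)\longmapsto\Big(D^{-1}\big[N(v(\xi,\tau),\tau^2\delta^{2\beta})-v'\big],\ \ \mu_k(v(\xi,\tau))-\tau^2\delta^{2\beta}\Big).$$

By Lemma 4 and (23), its first two components satisfy the Poincaré–Miranda sign conditions. The third is positive at $\tau_1$ and negative at $\tau_0$. A zero of the mapping gives a point of $B_j$ that is sent to $v'$. This proves the claim.

*Step 5: the sequence.* Fix a large $j$. For each $l$, consider the points $v^0\in B_j$ whose iterates satisfy $v^k\in B_{j+k}$ for all $k\le l$. These sets are compact and nested, and they are nonempty by Step 4. A common point generates a sequence that tends to $0$ and satisfies

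$$\|v^{k+1}\|\ge4\delta_{j+k+1}=\tfrac23c_0\,\delta_{j+k}^\beta\ge\tfrac23c_0\,7^{-\beta}\|v^k\|^\beta.$$

This proves part 2.

For part 3 take $\mu_k(v)=c_1\|v\|^6$. By (19) and Proposition 6, $\|Ae\|\gtrsim\|v^k\|^\beta$ at the points $(v^k,\mu_k(v^k)^{1/2})$ for large $k$. Hence $E_G(t)\gtrsim t^{\alpha/2}$ along a sequence $t\downarrow0$. □

**Remark 2** By Proposition 7, the sequences in part 2 have order exactly $1+\alpha/2$, whereas the exact Newton method reaches the solution in one step. The cause is the four redundant constraints in (21), which GAIPCQ admits and CRCQ excludes. They also destroy Jacobian consistency. For every small $\varepsilon>0$, the matrix $\nabla^2P(0)$ is $-\frac23$ times the identity. So $\nabla_vG(0,\varepsilon)$ is $\frac3{13}$ times the identity, while $\nabla g(0)$ is $\frac15$ times the identity.

### 5.2 A polynomial example

In Proposition 3 the loss cannot be removed by assuming smoother data.

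**Proposition 9** *There is a program (1) with $n=3$, $m=2$ and polynomial data, satisfying Assumptions 1–3 with $M$ the identity and $\bar v=0$, for which $g$ has a Lipschitz Jacobian near $0$, while $G$ is semismooth at $(0,0)$ of order $1/2$ and of no larger order.*

*Proof* Let $x=(y,z)\in\mathbb R^2\times\mathbb R$, $f(x)=z$, $Ax=y$ and $a=0$. Put $q(y)=\|y\|^2+y_2^4$ and

$$f_i=q-h_i-z\quad(i=1,2,3),\qquad(h_1,h_2,h_3)=\big(0,\ \tfrac12y_1^2,\ \tfrac13y_2^3\big),\qquad f_4=z-1.$$

These functions are convex, since $2+12y_2^2-2y_2>0$. Assumptions 1–3 are checked as in Proposition 8.

The first three constraints say that $z\ge\tilde q(y):=q(y)+\frac13\max\{-y_2,0\}^3$. Near $0$, therefore, $g$ is the inverse of $y\mapsto y+\nabla\tilde q(y)$. This mapping has a Lipschitz, nonsingular Jacobian, and so does $g$. By Proposition 3, $G$ is semismooth of order $1/2$.

For the lower bound let $p_\tau=(\tau^3,3\tau^2,\tau^3)$, and take $(v_1,v_2,\varepsilon)=rp_\tau$ with $r\in\{1,2\}$. Condition (5) becomes

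$$\lambda_1+\lambda_2+\lambda_3=1+\lambda_4,\qquad v=y+(1+\lambda_4)\nabla q(y)-(\lambda_2y_1,\ \lambda_3y_2^2)^T.$$

Here $\lambda_4=O(\varepsilon^2)$, and $1/\lambda_i=1/\lambda_1+h_i(y)/\varepsilon^2$ for $i=2,3$.

As $\tau\downarrow0$, we get $y_2=r\tau^2(1+o(1))$. Hence $h_3(y)>0$ and $\lambda_1\ge\frac13$. The ratio $Y:=y_1/\varepsilon$ is bounded. Choose a sequence $\tau\downarrow0$ along which $(\lambda,Y)$ converges for both values of $r$. The limits satisfy

$$(3-\lambda_2)Y=1,\qquad\frac1{\lambda_2}=\frac1{\lambda_1}+\frac{Y^2}2,\qquad\lambda_1+\lambda_2+\lambda_3=1,\qquad\frac1{\lambda_3}=\frac1{\lambda_1}+\frac r3.$$

Read from left to right, these equations determine $\lambda_2$, $\lambda_1$, $\lambda_3$ and $r$ from $Y$. So the two limits of $Y$ differ. Along the sequence,

$$\big\|\tfrac12G(2p_\tau)-G(p_\tau)\big\|\gtrsim\tau^3\gtrsim\|p_\tau\|^{3/2}.$$

Integrating the derivative of $r\mapsto G(rp_\tau)/r$ over $[1,2]$ bounds the left side by $\|p_\tau\|\,E_G(2\|p_\tau\|)$. Thus $E_G(t)\gtrsim t^{1/2}$ along a sequence $t\downarrow0$. □

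**Remark 3** This program violates GAIPCQ, but only at infeasible points. If two of the first three constraints are active at a feasible point, their gradients coincide there. The proof of piecewise smoothness in [9] uses the condition only at feasible points, so it also covers this example.

## 6 Conclusion

Under Assumptions 1–3, semismoothness of the regularized dual gradient survives logarithmic barrier smoothing, and BD-regularity gives uniformly positive definite barrier Hessians. In the worst case only half of the order survives.

This separates GAIPCQ from CRCQ, although both give piecewise smoothness of the exact gradient. At a BD-regular solution, accurate barrier Newton steps converge quadratically under CRCQ when the data have Lipschitz second derivatives. Under GAIPCQ the same guarantee holds with Lipschitz third derivatives, and in no lower Hölder class.

The slow sequences in Proposition 8 start from specially chosen points. We have not determined the order of convergence from almost every starting point.
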